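# How Far Variable Ordering Can Improve GreedyDP for Submodular Maximization over ZDDs

Claude

*Autonomous unpublished manuscript*

## Abstract

GreedyDP, due to Sakaue, Nishino, and Yasuda, maximizes a monotone submodular function under an arbitrary constraint on a graph by dynamic programming over a *zero-suppressed binary decision diagram* (ZDD). It is a $(1-c)$-approximation, where $c$ is the *curvature*, and its authors suggested that this guarantee might be improvable. We determine exactly how much can be gained by choosing the variable order of the reduced ZDD, among orders that do not depend on the objective and that place every vertex after its edges. Deterministic orders gain nothing in the worst case. A simple random order, with a fixed tie-breaking rule, gives the expected ratio $\rho(c)=(2-c)^{-c/(1-c)}\ge 1/e$ for every constraint, although it may enlarge the ZDD. Our main result is a matching example, on which no distribution over these orders guarantees more than $\rho(c)+\varepsilon$. Such examples exist even if GreedyDP keeps any prescribed number of best solutions per node and is run any prescribed number of times. For ordinary ZDDs without edge variables, we place the best ratio between $\rho(c)$ and $1-c/2$.

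## 1 Introduction

Many sensing and planning tasks are instances of submodular function maximization (SFM) in which the chosen locations must form a path, a Steiner tree, or a robust network. Sakaue, Nishino, and Yasuda (2018) put these tasks in one form. Given a graph $G=(V,E)$ and a nonempty family $\mathcal F\subseteq 2^E$, the problem is

$$\underset{X\subseteq E}{\text{maximize}}\ f(V(X))\quad\text{subject to } X\in\mathcal F, \tag{1}$$

where $V(X)$ is the set of ends of the edges in $X$. We allow loops and denote the optimal value by OPT.

Write $S+v:=S\cup\{v\}$ and $f(v\mid S):=f(S+v)-f(S)$. Throughout, $f(\emptyset)=0$ and $f$ is *monotone submodular*, meaning that $f(v\mid S)\ge f(v\mid T)\ge0$ for $S\subseteq T$ and $v\notin T$. It has *curvature at most* $c\in[0,1]$ if $f(v\mid S)\ge(1-c)f(v)$ whenever $v\notin S$.

Their algorithm, *GreedyDP*, compiles $\mathcal F$ into a ZDD (Minato 1993) and keeps one best partial solution at each node. They proved that it returns at least $(1-c)\,\mathrm{OPT}$. They also saw it find optimal solutions when $c>0.9$, and closed by suggesting that a better guarantee might hold.

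A reduced ZDD is determined by its variable order, so the order is the main choice left to the user. An advantage of the method is that one ZDD serves many objectives. We therefore let the order depend on $G$ and $\mathcal F$ in any way, but not on $f$, and ask for the best guarantee that a choice of order can provide.

Some restriction on the order is needed. If all vertices precede all edges, distinct feasible vertex sets reach distinct nodes, and GreedyDP becomes exhaustive search. We call an order of $E\cup V$ *admissible* if every vertex comes after all its incident edges. A vertex variable then records whether one of those edges was selected.

### 1.1 Our Contribution

Define

$$\rho(c):=(2-c)^{-c/(1-c)}\quad(0\le c<1),\qquad \rho(1):=1/e. \tag{2}$$

Since $\ln(2-c)\le1-c$, we have $\rho(c)\ge e^{-c}$. For GreedyDP on reduced ZDDs, with admissible orders independent of $f$ and a fixed tie-breaking rule, we obtain the following answers.

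**Deterministic orders:** The best worst-case ratio is exactly $1-c$. A size constraint already defeats every order (Theorem 2).

**Randomized orders:** The best worst-case expected ratio is exactly $\rho(c)$. Processing the vertices in uniformly random order achieves it for every $\mathcal F$ (Theorem 1). Conversely, for every $\varepsilon>0$ we construct a family of cliques on which no distribution guarantees more than $\rho(c)+\varepsilon$ (Theorem 3). The construction also defeats keeping the $b$ best solutions per node and taking the best of $K$ runs. For fixed $c$ and $\varepsilon$, its graph has size polynomial in $b$ and $K$.

| $c$ | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|
| $1-c$ | 0.750 | 0.500 | 0.250 | 0.100 | 0 |
| $\rho(c)$ | 0.830 | 0.667 | 0.512 | 0.424 | 0.368 |

We also consider *ordinary* ZDDs, which store a family of vertex sets and have no edge variables. Theorems 1 and 2 hold for them as well. Here we show that no distribution of orders guarantees more than $1-c/2$ on all families (Theorem 4), which leaves a gap.

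These results concern the ratio of GreedyDP, and the examples do not limit other algorithms. Theorem 1 does not bound the ZDD size, which a random order can increase exponentially.

### 1.2 Related Work

SFM over the paths of a given directed graph is the submodular orienteering problem. Chekuri and Pál (2005) gave a logarithmic approximation in quasi-polynomial time and nearly logarithmic conditional hardness. After progress by Rohwedder and Zenklusen (2026) and Rohwedder (2026), Belgi and Nutov (2026) obtained a logarithmic approximation in polynomial time. Ishihata, Maehara, and Rigaux (2018) obtained a logarithmic approximation for monadic second-order constraints on graphs of bounded treewidth. These works use other search procedures. The hardness result does not conflict with our constant ratio, because reordering need not preserve the size of a diagram.

The closest precedent for Theorem 1 is the greedy dynamic program of Mizrachi et al. (2018). It achieves $1/e-\varepsilon$ for a constant number of packing constraints, and its basic version violates covering constraints by a factor of two. It tries every element at every table entry. Our recurrence for $c=1$ is close to their factor-revealing analysis. We use a random order in place of that search, so each element is read once and any constraint is satisfied exactly.

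Random order is known to help other greedy methods, including those for partition matroids (Buchbinder et al. 2018) and for size-constrained streams (Liu et al. 2021). The latter method keeps one solution per cardinality and reinserts earlier elements. Our treatment of curvature uses the standard separation of a modular part (Iyer, Jegelka, and Bilmes 2013).

Jukna and Seiwert (2020) proved approximation limits for dynamic programming with linear objectives. We know of no earlier limit for GreedyDP that holds against all admissible orders. To pass from the uniform distribution to all distributions, we place randomly labeled copies of one instance in a sparse hypergraph. This device comes from Nešetřil and Rödl (1978) and Angel, Kechris, and Lyons (2014).

## 2 ZDD-based Algorithm with a Random Order

We first describe ZDDs in a form that is convenient when the order varies. We then state the guarantee for a random order.

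### 2.1 Zero-suppressed Binary Decision Diagrams

The elements of $E\cup V$ are called *labels*, and a solution $X$ is represented by the label set $X\cup V(X)$. Fix an order of the labels. A *cut* is a position between two consecutive labels or at either end. It splits each solution into a prefix and a suffix.

The *state* of $X\in\mathcal F$ at a cut is the family of all suffixes that complete the prefix of $X$ to a feasible solution. Two solutions with the same state can therefore be *spliced*: the prefix of one and the suffix of the other form a feasible solution.

The *layered diagram* has one node for each cut and each state at that cut. For each $X\in\mathcal F$ and each label, an arc joins the states of $X$ just before and just after the label. It is a 1-arc if $X\cup V(X)$ contains the label, and a 0-arc otherwise. The routes from the first layer to the last correspond one-to-one to the feasible solutions.

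Apart from the false node, which plays no role here, the reduced ZDD is obtained by contracting every 0-arc whose ends carry the same state. Each such arc is the only arc leaving its tail.

Let $v_1,\dots,v_n$ be the vertices as they appear in an admissible order, and let $P_i:=\{v_1,\dots,v_i\}$. We write $\sigma_i^-(X)$ and $\sigma_i(X)$ for the nodes of $X$ just before and just after the label $v_i$, and $\sigma_0(X)$ for the root. For an ordinary ZDD, we read $V(X)$ as $X$ and $\sigma_i^-$ as $\sigma_{i-1}$.

Every permutation $v_1,\dots,v_n$ of $V$ gives an admissible order, which we call its *sweep*. For $i=1,\dots,n$, list the edges at $v_i$ that have not yet been listed, following a fixed order of $E$, and then list $v_i$.

### 2.2 GreedyDP

The original algorithm leaves ties unspecified. We break them by a linear order $\prec$ on $2^V$, independent of the label order, such that $f(S)<f(T)$ implies $S\prec T$. Maxima of vertex sets refer to $\prec$.

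**Algorithm 1** GreedyDP (Sakaue, Nishino, and Yasuda 2018)

1. Store $\emptyset$ at the root.
2. Visit the other nodes in topological order. Each entering arc *offers* the set stored at its tail, with $v$ added if it is a 1-arc for a vertex $v$. Store the largest offer and its route.
3. Return the solution stored at the last node.

The variant $\mathrm{GreedyDP}_b$ keeps the $b$ largest distinct offers at each node, or all offers if there are fewer, and passes each of them on. It returns the best set at the last node.

A contracted 0-arc only postpones a comparison. Thus both algorithms return the same vertex set on the layered diagram as on the reduced ZDD, and we analyze them on the layered diagram. For $b=1$, the set $S(\sigma)$ stored at a node $\sigma$ just before or just after $v_i$ satisfies, respectively,

$$S(\sigma)=\max\{S(\sigma_{i-1}(X)) : \sigma_i^-(X)=\sigma\}, \tag{3}$$

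$$S(\sigma)=\max\{S(\sigma_i^-(X))\cup(V(X)\cap\{v_i\}) : \sigma_i(X)=\sigma\}. \tag{4}$$

The proofs of all theorems and lemmas are in the appendix.

**Theorem 1.** *Let $f$ have curvature at most $c$. For every $G$ and $\mathcal F$, GreedyDP on the sweep of a uniformly random permutation of $V$ returns a solution of expected value at least $\rho(c)\,\mathrm{OPT}$. The same holds for an ordinary ZDD with a uniformly random order.*

The improvement is inexpensive when the ZDD is small in every order. For example, suppose that the constraint is $\sum_{v\in S}a_v\in\mathcal B$, where $a_v\in\mathbb Z_{\ge0}^d$ and $\mathcal B\subseteq\{0,\dots,B\}^d$ is arbitrary. A partial sum determines the state, so the ordinary ZDD has $O(n(B+1)^d)$ nodes in every order.

## 3 Worst-case Instances

All our objectives have one form. Each vertex $v$ receives a set $C_v$ in a space with a measure $w$, and

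$$f(S):=(1-c)\sum_{v\in S}w(C_v)+c\,w\Big(\bigcup_{v\in S}C_v\Big). \tag{5}$$

This function is monotone and submodular. It has curvature at most $c$, since $f(v)=w(C_v)$.

### 3.1 Deterministic Orders

Suppose that the sets $C_v$ are intervals that slide and grow slightly along the order. GreedyDP then always prefers the most recent vertices, whose intervals overlap heavily.

**Theorem 2.** *Let $G$ have $k(k+1)$ vertices with one loop each, and let $\mathcal F$ consist of all sets of exactly $k$ loops. For every $c$ and every admissible order, there is an objective of curvature at most $c$ on which GreedyDP returns at most $(1-c+2/k)\,\mathrm{OPT}$. The same holds for every order of the ordinary ZDD of all $k$-subsets of $V$.*

### 3.2 Randomized Orders

The following theorem is our main result.

**Theorem 3.** *Let $c\in(0,1]$ and $\varepsilon\in(0,1)$, and let $b,K$ be positive integers. There are a complete graph $G$ and a family $\mathcal F$ of edge sets of cliques with the following property. For every distribution on $K$-tuples of admissible orders, there is an objective of curvature at most $c$ such that the best of the $K$ outputs of $\mathrm{GreedyDP}_b$ has expected value at most $(\rho(c)+\varepsilon)\,\mathrm{OPT}$. For fixed $c$ and $\varepsilon$, the size of $G$ is polynomial in $b$ and $K$.*

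The instance has a valuable solution $H$ and many *decoy* vertices. Whenever GreedyDP has collected part of $H$, a decoy of slightly larger value displaces that part. The decoy overlaps the rest of $H$ and so reduces the later gains.

The difficulty is that solutions containing decoys are also valuable. They must be displaced by further decoys, and several decoys in one solution must not add up to a large value. We meet both requirements by making the sets covered by the decoys of each solution nested. The next lemma supplies parameters for which nesting costs nothing in the limiting ratio.

**Lemma 1.** *For $c\in(0,1]$ and every integer $m\ge2$, there are a positive integer $Q$ and multiples of $1/Q$*

$$0=h_0\le\dots\le h_m\le1,\qquad 0=g_0<\dots<g_m\le m\rho(c)+2$$

*such that*

$$g_j+1-ch_j<g_{j+1}\qquad(0\le j<m), \tag{6}$$

$$g_j+(1-c)g_a<g_{j+a}\qquad(a,j\ge1,\ a+j\le m), \tag{7}$$

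$$g_a+(m-a-j)(h_j-h_a)<g_j\qquad(0\le a<j,\ a+j\le m). \tag{8}$$

**The basic instance.** Let $H$ be a set of $m$ vertices. Let $\Omega\supseteq H\times\{1,\dots,Q\}$ be a finite set of at least $Qg_m$ points, each of weight $1/Q$. A vertex $v\in H$ covers the column $C_v:=\{v\}\times\{1,\dots,Q\}$. For $U\subseteq H$, write

$$U[j]:=U\times\{1,\dots,Qh_j\}$$

for the columns of $U$ up to height $h_j$.

A *shape of type* $j\in\{1,\dots,m-1\}$ is any subset of $\Omega$ of weight $g_j$. For each shape $C$, create a class of $M$ decoys $d$ with $C_d:=C$. The number $M$ is fixed in Lemma 3. Let $V_0$ consist of $H$ and all decoys, and let $f_0$ be the function (5) on $V_0$.

The *mass* $\mu(v)$ is $1$ for $v\in H$, and the mass of a decoy is its type. Masses add over sets. Let $\mathcal T_0$ consist of the sets $T\subseteq V_0$ such that:

- $\mu(T)=m$;
- the shapes of the decoys in $T$ form a chain under inclusion;
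- $C_d\supseteq(T\cap H)[\mu(d)]$ for every decoy $d\in T$.

We have $H\in\mathcal T_0$ and $f_0(H)=m$. The key property is that any nonempty proper part of any solution can be replaced by a single decoy.

**Lemma 2.** *Let $Y$ be a nonempty proper subset of a member of $\mathcal T_0$, and let $j=m-\mu(Y)$. There is a shape of type $j$ such that $Y+d\in\mathcal T_0$ for every decoy $d\notin Y$ of that shape.*

**Hiding the instance.** An order designed for $\mathcal T_0$ could put $H$ before all decoys. We prevent this by overlapping many copies of the instance. Say that a copy *traps* an order if, within that copy, at least $b$ vertices of every class precede all vertices of $H$.

**Lemma 3.** *Let $0<\delta<1$, and let $V_0$ consist of a set $H$ of $m$ vertices and $\kappa$ classes of $M=\lceil2\kappa bm/\delta\rceil$ vertices each. There are a set $V$, of size polynomial in $\kappa,b,m,1/\delta$, and a nonempty collection of copies of $V_0$ in $V$ such that any two copies share at most one vertex, and every order of $V$ is trapped by at least a $1-\delta$ fraction of the copies.*

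Let $\mathcal T$ be the union of the families $\mathcal T_0$ over all copies. The graph $G$ is complete on $V$, and $\mathcal F$ consists of the edge sets of the cliques on the members of $\mathcal T$. Each copy $L$ gives an objective $f_L(S):=f_0(S\cap L)$. One of these objectives will prove Theorem 3.

### 3.3 Ordinary ZDDs

The construction above uses the edges at the first selected vertex to determine the whole clique. Without edge variables, we prove a weaker limit.

**Theorem 4.** *Let $c,\varepsilon,b,K$ be as in Theorem 3. There is a family of vertex sets such that, for every distribution on $K$-tuples of orders of its ordinary ZDD, some objective of curvature at most $c$ makes the expected value of the best output of $\mathrm{GreedyDP}_b$ at most $(1-c/2+\varepsilon)\,\mathrm{OPT}$.*

## 4 Conclusions and Discussions

For reduced ZDDs with admissible orders independent of the objective, the guarantee $1-c$ of GreedyDP is optimal among deterministic orders. With a fixed tie-breaking rule, randomization raises it to exactly $\rho(c)$. No fixed number of runs or of best solutions per node raises it further.

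We have not determined the exact ratio for ordinary ZDDs, which lies between $\rho(c)$ and $1-c/2$. Our matching example is a family of cliques, so better ratios may hold for particular constraints such as paths or Steiner trees. It would also be useful to know how much randomization a graph of small pathwidth permits before its ZDD becomes large.

## Appendix

### Proof for Theorem 1

**Two auxiliary functions.** For $t\in[0,1]$, define

$$h(t):=\min\Big\{1,\int_0^t(1-s)^{c-2}\,ds\Big\},\qquad \gamma(t):=\int_0^t(1-ch(s))\,ds.$$

The function $h$ is nondecreasing, so $\gamma$ is concave. Also $\gamma$ is nondecreasing, since $ch\le1$. The function $h$ first reaches $1$ at the point $t^*$ with $1-t^*=(2-c)^{-1/(1-c)}$, or $1-t^*=1/e$ if $c=1$.

On $[0,t^*]$, the function $h$ is convex and satisfies $(1-t)h'(t)=1+(1-c)h(t)$. Hence $(1-t)h(t)$ has derivative $1-ch(t)$ there, and so it equals $\gamma(t)$. For $t\ge t^*$ we have $\gamma(t)\ge\gamma(t^*)=1-t^*\ge1-t$. Therefore

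$$h(t)=\min\Big\{1,\frac{\gamma(t)}{1-t}\Big\}\quad(t<1),\qquad \gamma(1)=(2-c)(1-t^*)=\rho(c). \tag{9}$$

**An inequality for marginal gains.** For disjoint $S,Y\subseteq V$, we claim that

$$\sum_{v\in Y}f(v\mid S)\ge\max\{(1-c)f(Y),\ f(Y)-cf(S)\}. \tag{10}$$

Let $\ell(S):=\sum_{v\in S}f(v)\ge f(S)$. The sum is at least $(1-c)\ell(Y)$, which gives the first bound. The function $\bar f:=f-(1-c)\ell$ is monotone by the curvature assumption, and $\bar f(S)\le cf(S)$. By submodularity, the sum is also at least

$$f(S\cup Y)-f(S)=(1-c)\ell(Y)+\bar f(S\cup Y)-\bar f(S)\ge f(Y)-cf(S).$$

**Following an optimal solution.** Let $S^*$ be the vertex set of an optimal solution. We may assume $\mathrm{OPT}>0$ and scale so that $f(S^*)=1$. Define

$$Y_i:=S^*\setminus P_i,\qquad S_i:=\max\{S(\sigma_i(X)): X\in\mathcal F,\ V(X)\setminus P_i=Y_i\}.$$

Then $S_0=\emptyset$, and $S_n$ is the vertex set of the output. A state does not depend on the order of the labels after its cut. Thus $S_i$ is determined by $v_1,\dots,v_i$.

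Let $X$ attain the maximum defining $S_i$, where $i<n$. Suppose that $\sigma_{i+1}^-(X')=\sigma_{i+1}^-(X)$. Splicing the prefix of $X'$ to the suffix of $X$ at this cut gives a feasible $X''$ with $\sigma_i(X'')=\sigma_i(X')$ and $V(X'')\setminus P_i=Y_i$. Hence $S(\sigma_i(X'))\preceq S_i$. Equation (3) now gives $S(\sigma_{i+1}^-(X))=S_i$, and (4) gives

$$f(S_{i+1})\ge f\big(S_i\cup(Y_i\cap\{v_{i+1}\})\big). \tag{11}$$

**Taking expectations.** Write $S^*=\{u_1,u_2,\dots\}$. Submodularity gives $f(Y_i)\ge\sum_{u_j\in Y_i}f(u_j\mid\{u_1,\dots,u_{j-1}\})$, so $\mathbb E f(Y_i)\ge(n-i)/n$.

Given $v_1,\dots,v_i$, the vertex $v_{i+1}$ is uniform among the $n-i$ remaining vertices. By (10) and (11), the numbers $x_i:=\mathbb E f(S_i)$ satisfy

$$x_{i+1}\ge\phi_i(x_i),\qquad \phi_i(x):=\max\Big\{x+\frac{1-c}{n},\ \Big(1-\frac{c}{n-i}\Big)x+\frac1n\Big\}.$$

Each $\phi_i$ is nondecreasing. For $t=i/n$, equation (9) and concavity give

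$$\phi_i(\gamma(t))=\gamma(t)+\gamma'(t)/n\ge\gamma(t+1/n).$$

Induction yields $x_i\ge\gamma(i/n)$, and so $x_n\ge\rho(c)$. The argument applies unchanged to ordinary ZDDs. ∎

### Proof for Theorem 2

Let $n=k(k+1)$. Use (5) with Lebesgue measure and $C_{v_i}:=[i,\ i+k+i/n]$. Let $D_{i,j}$ consist of the last $j$ vertices of $P_i$. For $j\ge1$, the union of its intervals has length $k+j-1+i/n$. Both this length and the sum of the individual lengths increase strictly with $i$. Thus $f(D_{i,j})>f(D_{i-1,j})$ for $1\le j<i$.

We show by induction on $i$ that $S(\sigma_i(X))=D_{i,j}$, where $j=|V(X)\cap P_i|$. This is clear for $i=0$. Every solution has $k$ vertices, so a state determines how many vertices lie in the prefix. By (3), (4), and induction, the only possible offers at $\sigma_i(X)$ are $D_{i-1,j}$ and $D_{i,j}$.

Consider the solution with vertex set $D_{i,j}\cup(V(X)\setminus P_i)$. Its prefix contains $j$ vertices and agrees with $X$ on the loops at vertices outside $P_i$. All loops at $P_i$ precede the cut, so it has the same state as $X$. Thus $D_{i,j}$ is offered, and it is stored.

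The output $D_{n,k}$ has value at most $(1-c)k(k+1)+2ck$. The intervals of $v_{k+1},v_{2(k+1)},\dots,v_{k(k+1)}$ have disjoint interiors, so $\mathrm{OPT}\ge k^2$. The ratio is at most $1-c+2/k$. ∎

### Proof for Theorem 3

We first prove the three lemmas.

**Proof for Lemma 1.** The functions $h$ and $\gamma$ above satisfy

$$\gamma(t)-\gamma(s)\ge(1-s-t)(h(t)-h(s))\qquad(0\le s\le t,\ s+t\le1). \tag{12}$$

Indeed, if $s\ge t^*$, the right side is zero. Otherwise, replacing $t$ by $\min\{t,t^*\}$ neither increases the left side nor decreases the right side, so we may assume $t\le t^*$. Substituting $\gamma(x)=(1-x)h(x)$, the left side minus the right side equals $s\,h(t)-t\,h(s)$. This is nonnegative because $h$ is convex on $[0,t^*]$ and $h(0)=0$.

Set

$$h_j:=h(j/m),\qquad g_j:=\frac jm+\sum_{i=0}^{j-1}(1-ch_i).$$

The $g_j$ increase strictly, and (6) is immediate. Since $c>0$,

$$g_{j+a}-g_j\ge a(1-c+1/m)>(1-c)a(1+1/m)\ge(1-c)g_a,$$

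which is (7).

We have $1-ch_i=\gamma'(i/m)$, and $\gamma'$ is nonincreasing. Hence $g_j-g_a>m(\gamma(j/m)-\gamma(a/m))$ for $a<j$, and (12) gives (8). For the same reason, $g_m\le1+\gamma'(0)+m\gamma(1)=m\rho(c)+2$.

Finally, round every $g_j$ and $h_j$ down to a multiple of $1/Q$. This preserves the stated weak inequalities and $g_0=h_0=0$. For large $Q$, it also preserves the finitely many strict inequalities. ∎

**Proof for Lemma 2.** Let $U:=Y\cap H$, and note that $1\le j\le m-1$. Among the shapes of the decoys in $Y$, let $C^-$ be the largest of type at most $j$, and let $a$ be its type. If there is none, put $C^-:=\emptyset$ and $a:=0$. Let $C^+$ be the smallest of type greater than $j$, or $\Omega$ if there is none.

The definition of $\mathcal T_0$ and the monotonicity of the heights give

$$U[a]\subseteq C^-,\qquad C^-\cup U[j]\subseteq C^+,\qquad |U|\le m-j-a.$$

Therefore

$$w(C^-\cup U[j])\le g_a+|U|(h_j-h_a)\le g_j\le w(C^+).$$

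The middle inequality follows from (8) if $a<j$, and is an equality if $a=j$. All weights are multiples of $1/Q$, so there is a set $C$ of weight exactly $g_j$ with $C^-\cup U[j]\subseteq C\subseteq C^+$. Adding a decoy of shape $C$ to $Y$ satisfies all three conditions defining $\mathcal T_0$. ∎

**Proof for Lemma 3.** Let $n_0:=|V_0|$, and let $p$ be the smallest prime that is at least $16n_0^2/\delta^4$. Put $V:=\{1,\dots,n_0\}\times\mathbb Z_p$, which has the claimed size by Bertrand's postulate. Any two of the $p^2$ lines

$$\{(x,\alpha+\beta x):1\le x\le n_0\}\qquad(\alpha,\beta\in\mathbb Z_p)$$

share at most one point. Make each line a copy of $V_0$ by an independent, uniformly random bijection.

Fix an order of $V$. It induces independent uniform orders on the copies. A class violates the trapping condition only if, among the vertices of that class and $H$, one of the first $b$ belongs to $H$. This has probability at most $bm/(M+m)$. Hence each copy fails to trap the order with probability at most $\delta/2$.

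By Hoeffding's inequality, more than a $\delta$ fraction of the copies fail with probability at most $\exp(-\delta^2p^2/2)$. The number of orders is

$$(n_0p)!\le\exp(2n_0p\ln p)<\exp(2n_0p^{3/2})\le\exp(\delta^2p^2/2).$$

By the union bound, some choice of bijections works for all orders. ∎

We now analyze $\mathrm{GreedyDP}_b$ on the instance of Section 3.2, with $m:=\lceil4/\varepsilon\rceil$ and $\delta:=\varepsilon/(2K)$.

**Step 1: the recurrence on cliques.** Every member of $\mathcal T_0$ has mass $m$ and at least two vertices. Since different copies share at most one vertex, no member of $\mathcal T$ properly contains another.

Fix an admissible order and a cut, and let $P$ be the set of vertices before the cut. There are two kinds of cliques $T\in\mathcal T$.

- If $T$ meets $P$, its prefix contains a vertex $u\in T$ together with all clique edges at $u$. The prefix therefore determines $T$. The state has a single suffix, consisting of $Y=T\setminus P$ and those edges within $Y$ that follow the cut. Two such cliques have the same state exactly when they have the same $Y$.
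- If $T$ misses $P$, then so does every $T'$ with the same state. Otherwise splicing would give a member $(T'\cap P)\cup T$ of $\mathcal T$ that properly contains $T$. Such a node stores only $\emptyset$.

For $Y\subseteq V\setminus P_i$, let $\mathcal S_i(Y)$ be the list stored at the node $\sigma_i$ of a clique $T$ with $T\setminus P_i=Y$. Let the list be empty if there is no such clique. This is well defined: if $Y\in\mathcal T$, then $T=Y$ and the list is $\{\emptyset\}$, and otherwise all such cliques are of the first kind.

Passing an edge label changes neither the kind of a clique nor its set $Y$, so it changes no list. Consequently,

$$\mathcal S_i(Y)=\operatorname{top}_b\Big(\mathcal S_{i-1}(Y)\cup\{S+v_i:S\in\mathcal S_{i-1}(Y+v_i)\}\Big), \tag{13}$$

where $\operatorname{top}_b$ selects the $b$ largest sets. Every $S\in\mathcal S_i(Y)$ satisfies $S\subseteq P_i$ and $S\cup Y\in\mathcal T$.

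**Step 2: a trapped order has a small output.** Let $L$ be a copy that traps the order. Identify $L$ with $V_0$ and take $f=f_L$. Let $i_0$ be the number of vertices of $V$ before the first vertex of $H$. Call $Y$ *relevant* if it is a proper subset of a member of $\mathcal T_0$, and put $j(Y):=m-\mu(Y)$.

We prove the following statements for all $i$ and all relevant $Y\subseteq V\setminus P_i$.

- $(\mathrm A_i)$ Every $S\in\mathcal S_i(Y)$ is a single decoy of type $j(Y)$ or satisfies $f(S)<g_{j(Y)}$.
- $(\mathrm B_i)$ If $i\ge i_0$ and $Y\ne\emptyset$, every $S\in\mathcal S_i(Y)$ is a single decoy of type $j(Y)$.

First, $(\mathrm A_i)$ implies $(\mathrm B_i)$. By Lemma 2 and trapping, there are $b$ decoys $d=v_r$ of type $j(Y)$ with $r\le i_0$ and $Y+d\in\mathcal T_0$. For each of them, $\mathcal S_{r-1}(Y+d)=\{\emptyset\}$, so $\{d\}$ is offered to the list of $Y$ at step $r$. These $b$ offers all have value $g_{j(Y)}$. By (13), no set of smaller value belongs to $\mathcal S_i(Y)$.

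We prove $(\mathrm A_i)$ by induction. For $i=0$, the lists of relevant sets are empty. For $i\ge1$, it suffices to check each new offer $S'=S+v_i$ with $S\in\mathcal S_{i-1}(Y+v_i)$. Put $j:=j(Y)$ and $T:=S'\cup Y\in\mathcal T$.

Suppose that $T$ comes from another copy, so $|T\cap L|\le1$. If $Y\ne\emptyset$, then $f(S')=0<g_j$. If $Y=\emptyset$, then $j=m$ and $f(S')\le\max\{1,g_{m-1}\}<g_m$, since (6) gives $g_1>1$.

We may thus assume $T\in\mathcal T_0$, so $\mu(S')=j$. If $S=\emptyset$, then either $v_i$ is a decoy of type $j$, or $v_i\in H$ and $f(S')=1<g_1=g_j$.

If $S\ne\emptyset$, then $Y+v_i$ is relevant and nonempty. For $i\le i_0$, the set $S'$ contains only decoys. For $i>i_0$, statement $(\mathrm B_{i-1})$ shows that $S$ is a single decoy. Two cases remain.

1. The set $S'$ consists of $q\ge2$ decoys, of types $a_1\ge\dots\ge a_q$ with sum $j$. Their shapes are nested. Applying (7) repeatedly gives
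$$f(S')=g_{a_1}+(1-c)(g_{a_2}+\dots+g_{a_q})<g_j.$$
2. We have $S'=\{d,v_i\}$, where $v_i\in H$ and $d$ has type $j-1$. Since $T\in\mathcal T_0$, the shape $C_d$ covers weight at least $h_{j-1}$ of the column of $v_i$. By (6),
$$f(S')\le g_{j-1}+1-ch_{j-1}<g_j.$$

This proves $(\mathrm A_i)$.

The output belongs to $\mathcal S_n(\emptyset)$, and there are no decoys of type $m$. Its value is therefore less than $g_m\le m\rho(c)+2$. Since $\mathrm{OPT}\ge f(H)=m$, this is at most $(\rho(c)+\varepsilon/2)\,\mathrm{OPT}$.

**Step 3: choosing the objective.** By Lemma 3, for any $K$ orders, at least a $1-K\delta=1-\varepsilon/2$ fraction of the copies trap all of them. Given a distribution on $K$-tuples, averaging yields a copy $L$ that traps all $K$ orders with probability at least $1-\varepsilon/2$.

For the objective $f_L$, Step 2 bounds all $K$ outputs on this event. Outside it, they are at most OPT. The expected best value is thus at most $(\rho(c)+\varepsilon)\,\mathrm{OPT}$.

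Finally, $m$ and the number $\kappa$ of shapes depend only on $c$ and $\varepsilon$. Lemma 3 therefore gives the bound on the size of $G$. ∎

### Proof for Theorem 4

Let $r:=\lceil2/\varepsilon\rceil$ and $|H|=2r+1$. Use the counting measure on $H$ together with two extra points $x,y$, and put $C_v:=\{v\}$ for $v\in H$. For each $A\subseteq H$ of size $r+1$, create a class of decoys $d$ with $C_d:=(H\setminus A)\cup\{x,y\}$. Add one class of dummy vertices $z$ with $C_z:=\emptyset$.

The basic family consists of $H$ and all sets $(H\setminus A)+d+z$, where $d$ is in the class of $A$ and $z$ is a dummy. Apply Lemma 3 with $\delta=\varepsilon/(2K)$, take the union of the copied families, and define $f_L$ from (5) as before.

Fix a copy $L$ that traps the order. Under $f_L$, the set $H$ of this copy has value $2r+1$. Every other feasible set, including those from other copies, has value at most $r+2+(1-c)r$.

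Consider the cut just after the $(r+1)$-th vertex of $H$, and let $A$ be the part of $H$ before it. Take a dummy $z$ and a decoy $d$ of the class of $A$, both before the cut. Each of the prefixes $A$ and $\{d,z\}$ has at least two vertices in $L$, so it can be completed only within $L$. For both prefixes, the only completion is $H\setminus A$. They therefore reach the same node.

We have $f_L(\{d,z\})=r+2>f_L(A)$, but we must also check that such sets reach this node as offers. At any cut before the first vertex of $H$, let $\mathcal Z$ be the family of all prefixes of the feasible sets $(H\setminus A)+d+z$ of this copy. A prefix that shares a state with a member of $\mathcal Z$ can be spliced to a suffix containing $H\setminus A$ and no other vertex of $H$. Since $r\ge2$, the spliced solution lies in $L$ and is again of the form $(H\setminus A)+d+z$. The two prefixes thus both belong to $\mathcal Z$ and contain equally many decoys and equally many dummies, so they have equal value.

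Now fix a dummy $z$ and $b$ decoys of the class of $A$, all before $H$. Follow the $b$ corresponding routes up to the cut just before the first vertex of $H$. If none of their prefixes is discarded, all $b$ pairs arrive. Otherwise, consider a node at which one is discarded. It holds $b$ distinct sets from $\mathcal Z$. Every later node on that route, up to this cut, receives at least $b$ distinct offers and so also holds $b$ sets from $\mathcal Z$.

In both cases, the node with state $\{H\setminus A\}$ at this cut holds $b$ sets of value $r+2$. This state is unchanged until after the last vertex of $A$. Hence $A$ is not stored there, and the output is not $H$. Its ratio is at most

$$\frac{2r+2-cr}{2r+1}\le1-\frac c2+\frac1r\le1-\frac c2+\frac\varepsilon2.$$

Step 3 of the preceding proof completes the argument. ∎
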